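# Sharp regularity thresholds for pointwise second order conditions in fermionic control with multiplier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang obtained an integral-type second order necessary condition for control systems driven by fermion Brownian motion. We study the regularity needed to make it pointwise. We treat singular optimal controls, finitely many two-sided control directions, and problems whose state derivatives and Hessians act by bounded left and right multiplications. Regularity is measured by the total influence $\mathcal E_n$ of the $2^n$ dyadic time intervals on the coefficients, computed in $L^2$ for state-independent noise and in $L^6$ otherwise. If $\mathcal E_n=O(1)$, the second variation is of trace class and the pointwise Goh and Jacobson conditions hold. If $\mathcal E_n=o(n)$, the Goh form vanishes at almost every time at which it is defined. Both thresholds are sharp for state-independent noise. In particular, a cost built from the sign of the fermionic Lévy area has a singular optimal control that violates the Goh condition at every time.

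## 1. Introduction

Let $\mathscr C$ be the von Neumann algebra generated, on the antisymmetric Fock space over $L^2(\mathbb R^+)$, by the fields $\Psi(f)=A(f)^*+A(\bar f)$, where $A(f)$ is the annihilation operator. The vacuum state $m$ is a trace. We write $\|\cdot\|_r$ for the norm of $L^r(\mathscr C)$, and identify $L^2(\mathscr C)$ with the Fock space. The fields supported in $[0,t]$ generate $\mathscr C_t$, and $W(t)=\Psi(\chi_{[0,t]})$ is the fermion Brownian motion. The parity automorphism $\Upsilon$ sends $\Psi(f)$ to $-\Psi(f)$.

Let $U$ be a closed convex subset of a separable Hilbert space $\mathcal H$. Normalize $T-t_0=1$, and consider the system
$$
dx=D(t,x,u)\,dt+F(t,x,u)\,dW+dW\,G(t,x,u),\qquad x(t_0)=x_0,
$$
with the cost
$$
\mathcal J(u)=\int_{t_0}^T L(t,x(t),u(t))\,dt+g(x(T)).
$$

**Problem (QOP).** Minimize $\mathcal J$ over the $U$-valued controls in $L^4(t_0,T;\mathcal H)$.

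For deterministic singular controls, nonnegativity of the second variation makes a certain matrix symmetric and nonnegative at almost every time. These are the conditions of Goh [8] and Jacobson [3]. Agrachev [1] showed, for piecewise analytic regular problems, that an antisymmetric part of this matrix produces eigenvalues of order $\pm1/j$ in the compact part of the second variation.

Controlled noise makes localization harder, since a spike of length $\varepsilon$ produces terms that are a priori only $O(\varepsilon^{3/2})$. For classical Brownian motion and adapted controls, Bonnans and Silva [4] proved integral-type conditions. Zhang and Zhang [17] obtained pointwise ones, assuming regularity near the diagonal for the Malliavin derivatives of the control and of a process built from the second adjoint pair. Extensions appear in [7, 9]. For Problem (QOP), Wang and Wang studied the adjoint equations in [14, 15] and established the integral-type condition in [16].

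We determine how far that condition can be localized. The control is assumed singular along a finite-dimensional space of two-sided directions, and the coefficients satisfy the multiplier assumption (M) below. Nothing is assumed about the second adjoint equation.

* Theorem 3.2 bounds the growth rate of the total influence from below by the violation of the Goh condition. For bounded total influence it gives both pointwise conditions.
* Theorem 3.4 gives a best possible lower bound, with its exact constant, in a model with a commutator cost.
* Theorem 3.5 shows that neither threshold in Theorem 3.2 can be relaxed for state-independent noise.

The main estimate rests on the identity $\Psi(e)^2=1$ for real unit vectors $e$, which cancels every first order error in a spike expansion. It has no Brownian counterpart: Theorem 3.2 is false for classical noise, even with Malliavin smooth data (Remark 3.7).

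Section 2 fixes the assumptions and definitions. Section 3 contains the results and proofs.

## 2. Preliminaries

We assume (H1)–(H4) of [16]: the coefficients are adapted, Lipschitz and twice Fréchet differentiable with bounded second derivatives. Derivatives and adjoints are understood over $\mathbb R$, with inner product $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$.

Put $\Sigma=F+\Upsilon G$, so that the noise term is $\Sigma\,dW$. Along an admissible pair $(\bar x,\bar u)$, let
$$
dy=-\{D_x^*y+\Sigma_x^*Y-L_x\}\,dt+Y\,dW,\qquad y(T)=-g_x,
$$
and set $\mathbb H=(y,D)+(Y,\Sigma)-L$. The variational equation and the second variation are
$$
dx=(D_xx+D_uv)\,dt+(\Sigma_xx+\Sigma_uv)\,dW,\qquad x(t_0)=0, \tag{2.1}
$$
$$
q(v)=(g_{xx}x(T),x(T))-\int_{t_0}^T\big\{(\mathbb H_{xx}x,x)+2(\mathbb H_{xu}x,v)+(\mathbb H_{uu}v,v)\big\}\,dt. \tag{2.2}
$$
We write $q(\cdot,\cdot)$ for the associated symmetric bilinear form.

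Fix a finite-dimensional real subspace $V\subset\mathcal H$ of *two-sided directions*. This means that, for some $r>0$, we have $\bar u(t)+h\in U$ for almost every $t$ and all $h\in V$ with $\|h\|\le r$. If $\bar u$ is optimal, every small bounded $V$-valued variation is critical. The integral-type condition [16, Theorem 3.2], in the form that its proof gives before the second adjoint is substituted, then reads
$$
q(v)\ge0\qquad\text{for all }v\in L^\infty(t_0,T;V). \tag{2.3}
$$

**Definition 2.1.** The control $\bar u$ is *singular along $V$* if, for almost every $t$ and all $h\in V$, we have $q(h\chi_I)=o(|I|)$ as the interval $I\ni t$ shrinks.

**Definition 2.2.** For $t\in(t_0,T)$ and $h,k\in V$, put
$$
\mathbb K_t(h,k)=\lim\frac{q(h\chi_{J'},k\chi_J)}{\varepsilon^2},\qquad
\Omega_t(h,k)=\lim\frac{q(h\chi_{J'},k\chi_J)-q(k\chi_{J'},h\chi_J)}{\varepsilon^2},
$$
whenever the limits exist and are finite. Here $\varepsilon\to0$, and $J,J'\subset[t-4\varepsilon,t+4\varepsilon]$ are disjoint intervals of length $\varepsilon$, with $J$ on the left. We call $\Omega_t$ the *Goh form*. The *Goh condition* is $\Omega_t=0$, and the *Jacobson condition* is $\mathbb K_t(h,h)\ge0$.

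For a deterministic problem with continuous coefficients and second adjoint $P$, one has $\mathbb K_t(h,k)=-((\mathbb H_{xu}+D_u^*P)D_uk,h)$. The definition therefore recovers the usual conditions.

A *multiplier* is a finite sum of maps $z\mapsto azb$ and $z\mapsto az^*b$, with *coefficients* $a,b\in\mathscr C$. We treat two cases together:

* **(A)** $F_x=G_x=0$, and $(p,r_0,r_1,r_2)=(2,\infty,2,1)$;
* **(B)** $F_x,G_x$ may be nonzero, and $(p,r_0,r_1,r_2)=(6,6,3,2)$.

In both cases
$$
\frac1{r_{k+1}}=\frac1{r_k}+\frac1p\quad(k=0,1),\qquad 2\le r_1\le p,\qquad \frac1{r_0}+\frac1{r_2}\le1. \tag{2.4}
$$

**(M)** The operators $D_x,F_x,G_x,\mathbb H_{xx},g_{xx}$ are multipliers with a fixed number of terms. Their coefficients are measurable, adapted and uniformly bounded in operator norm. For $h$ in a fixed orthonormal basis of $V$, the processes $D_uh$, $\Sigma_uh$ and $\mathbb H_{xu}^*h$ are adapted and bounded in $L^{r_0}$. The form $\mathbb H_{uu}$ is uniformly bounded on $V$.

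For an interval $I$, let $\mathscr N_I$ be generated by the fields $\Psi(f)$ with $f=0$ on $I$. Let $\mathbb E_I$ be the trace-preserving conditional expectation onto $\mathscr N_I$. Let $c$ run over the multiplier coefficients and the vector processes in (M), and let $h$ run over the basis of $V$. Put
$$
\delta_I=\max_c\sup_t\|c(t)-\mathbb E_Ic(t)\|_p+\max_h\sup_{s,t\in I}\|\Sigma_u(t)h-\Sigma_u(s)h\|_p,
\qquad
\mathcal E_n=\sum_{I\in\mathcal D_n}\delta_I^2,
$$
where $\mathcal D_n$ is the partition of $[t_0,T)$ into $2^n$ equal intervals. By analogy with Boolean functions [10], we call $\mathcal E_n$ the *total influence*.

Let $N_I$ be the number operator counting particles in $I$, and put $N=N_{[t_0,T]}$. Since $\mathbb E_I$ projects onto $\ker N_I$, the operator $\sum_{I\in\mathcal D_n}(1-\mathbb E_I)$ counts the occupied intervals. Hence
$$
\sum_{I\in\mathcal D_n}\|c-\mathbb E_Ic\|_2^2\le\langle c,\min(N,2^n)c\rangle. \tag{2.5}
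$$
In case (A), a terminal coefficient thus contributes $O(1)$ to $\mathcal E_n$ as soon as it has one Malliavin derivative in $L^2$, that is, $\langle c,Nc\rangle<\infty$.

**Lemma 2.3.** Let $dz=(Mz+\mu)\,dt+(M'z+\nu)\,dW$ on $[s,T]$, where the data are adapted and $M,M'$ are uniformly bounded on $L^r$. If $2\le r<\infty$, then
$$
\sup_t\|z(t)\|_r\le\mathcal C\Big\{\|z(s)\|_r+\int_s^T\|\mu\|_r\,dt+\Big(\int_s^T\|\nu\|_r^2\,dt\Big)^{1/2}\Big\}.
$$
If $M'=0$ and $\nu=0$, this holds for $1\le r\le\infty$.

*Proof.* For $2\le r<\infty$ one has $\|\int\nu\,dW\|_r\le\mathcal C_r(\int\|\nu\|_r^2\,dt)^{1/2}$; see [11] and [14, Lemma 2.1]. Picard iteration and Gronwall's inequality give both assertions. ∎

## 3. Main results

### 3.1. A lower bound for the total influence

In this subsection, constants depend only on $\dim V$ and on the bounds and number of terms in (M). We first show that the cost of a spike hardly depends on its pattern of signs.

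**Lemma 3.1.** Assume (M), in case (A) or (B). Let $I=[\alpha,\beta)\subset[t_0,T]$, and let $h$ be a basis vector of $V$. There is a number $\kappa$ such that
$$
|q(eh)-\kappa|\le\mathcal C(|I|+\delta_I^2)
$$
for every real measurable function $e$ with $|e|=|I|^{-1/2}\chi_I$.

*Proof.* Put $\eta=|I|^{1/2}+\delta_I$, $w=\Psi(e)$ and $\mathscr N=\mathscr N_I$. Then $w=w^*$, $w^2=1$, and $wb=\Upsilon(b)w$ for $b\in\mathscr N$.

**Step 1.** We establish the basic cancellation. The orthogonal projection onto $L^2(\mathscr N)w=wL^2(\mathscr N)$ is
$$
\Pi z=\mathbb E_I(zw)\,w=w\,\mathbb E_I(wz).
$$
It is contractive on every $L^r$ and vanishes on $L^2(\mathscr N)$. It commutes with $\Upsilon$, with $z\mapsto z^*$, and with left and right multiplication by $\mathscr N$. After time $\beta$ it preserves adaptedness and commutes with stochastic integration.

On $L^2(\mathscr C_\beta)$, the map $\mathbb E_I$ is the conditional expectation onto $\mathscr C_\alpha$. For adapted $f$, pairing with $bw=\int_I be\,dW$, $b\in\mathscr C_\alpha$, and using the Itô isometry [2] gives
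$$
\Pi\int_If\,dW=\Big(\int_Ie(t)\,\mathbb E_If(t)\,dt\Big)w. \tag{3.1}
$$

For a multiplier $M$ in (M), let $M^0$ be obtained by replacing each coefficient $c$ by $c^0=\mathbb E_Ic$. We also allow $M=\Sigma_x$, with $\Sigma_x^0=F_x^0+\Upsilon G_x^0$. Then $M^0$ commutes with $\Pi$ and $\mathbb E_I$. Hölder's inequality gives
$$
\|(M-M^0)z\|_{r_{k+1}}\le\mathcal C\eta\|z\|_{r_k},\qquad k=0,1. \tag{3.2}
$$
We claim that
$$
\|\Pi(M-M^0)z\|_{r_2}\le\mathcal C\eta^2\|z\|_{r_0}\qquad\text{if }\Pi z=z. \tag{3.3}
$$
It suffices to treat $Mz=azb$. Write $z=\xi w$ with $\xi\in L^{r_0}(\mathscr N)$, and put $a'=a-a^0$, $b'=b-b^0$. Then
$$
(M-M^0)z=a'zb^0+a^0zb'+a'zb'.
$$
Since $w^2=1$,
$$
\Pi(a'zb^0)=\mathbb E_I(a')\,\xi\,\Upsilon(b^0)\,w=0,\qquad
\Pi(a^0zb')=w\,\Upsilon(a^0\xi)\,\mathbb E_I(b')=0.
$$
Hölder's inequality applied to $a'zb'$ proves (3.3).

**Step 2.** We estimate the state on $I$. Let $x$ solve (2.1) with $v=eh$. It vanishes before $\alpha$, and $\sup_t\|x(t)\|_{r_1}\le\mathcal C$ by Lemma 2.3. For $t\in I$, the map $\mathbb E_I$ removes the stochastic integral in $x(t)$, so
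$$
\|\mathbb E_Ix(t)\|_{r_1}\le\mathcal C|I|^{1/2}. \tag{3.4}
$$

Set $\sigma=|I|^{-1}\int_I\mathbb E_I\Sigma_u(t)h\,dt$. This element is independent of $e$ and bounded in $L^{r_0}$. It satisfies $\|\Sigma_u(t)h-\sigma\|_p\le\delta_I$ on $I$. We have
$$
x(\beta)-\sigma w=\int_ID_xx\,dt+\int_IeD_uh\,dt+\int_I\Sigma_xx\,dW+\int_Ie(\Sigma_uh-\sigma)\,dW.
$$
Each term is $O(\eta)$ in $L^{r_1}$. Their images under $\Pi$ satisfy better bounds in $L^{r_2}$:

* The first is $O(|I|)$.
* The second is at most $|I|^{1/2}\delta_I$, because $\Pi=\Pi(1-\mathbb E_I)$.
* The third is $O(|I|^{1/2}\eta)$. This follows from (3.1), (3.2), (3.4) and $\mathbb E_I\Sigma_xx=\Sigma_x^0\mathbb E_Ix+\mathbb E_I(\Sigma_x-\Sigma_x^0)x$.
* The fourth is zero, by (3.1), the definition of $\sigma$, and $e^2=|I|^{-1}$ on $I$.

Consequently
$$
\|x(\beta)-\sigma w\|_{r_1}\le\mathcal C\eta,\qquad
\|\Pi(x(\beta)-\sigma w)\|_{r_2}\le\mathcal C\eta^2. \tag{3.5}
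$$

**Step 3.** We propagate (3.5) to $[\beta,T]$. Let
$$
dz=D_x^0z\,dt+\Sigma_x^0z\,dW,\qquad z(\beta)=\sigma w.
$$
Lemma 2.3 gives $\sup_t\|z(t)\|_{r_0}\le\mathcal C$, and uniqueness gives $\Pi z=z$. The difference $\zeta=x-z$ satisfies
$$
d\zeta=\{D_x\zeta+(D_x-D_x^0)z\}\,dt+\{\Sigma_x\zeta+(\Sigma_x-\Sigma_x^0)z\}\,dW.
$$
By (3.2), (3.5) and Lemma 2.3, $\zeta=O(\eta)$ in $L^{r_1}$.

Now apply $\Pi$ to this equation. For $M=D_x$ or $\Sigma_x$,
$$
\Pi\{M\zeta+(M-M^0)z\}=M^0\Pi\zeta+\Pi(M-M^0)\zeta+\Pi(M-M^0)z.
$$
The last two terms are $O(\eta^2)$ in $L^{r_2}$, by (3.2) and (3.3). Lemma 2.3 therefore yields
$$
\sup_t\|\zeta(t)\|_{r_1}\le\mathcal C\eta,\qquad \sup_t\|\Pi\zeta(t)\|_{r_2}\le\mathcal C\eta^2. \tag{3.6}
$$
In case (A) the equations in this step have no stochastic integral, so the exponents $1$ and $\infty$ are permitted.

**Step 4.** We evaluate (2.2). On $[\beta,T]$, let $M$ be $\mathbb H_{xx}(t)$ or, at time $T$, $g_{xx}$. Since $M$ is symmetric,
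$$
\begin{aligned}
(Mx,x)-(M^0z,z)={}&(\Pi(M-M^0)z,z)+2(M^0z,\Pi\zeta)\\
&+2((M-M^0)z,\zeta)+(M\zeta,\zeta).
\end{aligned}
$$
This is $O(\eta^2)$ by (2.4), (3.2), (3.3) and (3.6).

On $I$, the $\mathbb H_{xx}$ term contributes $O(|I|)$. With $c=\mathbb H_{xu}^*h$, estimate (3.4) gives
$$
(c,x)=(c,\mathbb E_Ix)+(c-\mathbb E_Ic,x)=O(\eta).
$$
The mixed term thus contributes $O(|I|^{1/2}\eta)$. Hence $q(eh)=\kappa+O(\eta^2)$, where
$$
\kappa=(g_{xx}^0z(T),z(T))-\int_\beta^T(\mathbb H_{xx}^0z,z)\,dt-\frac1{|I|}\int_I(\mathbb H_{uu}h,h)\,dt.
$$

It remains to check that $\kappa$ is independent of $e$. Write $z=\xi w$ and use
$$
a^0(\xi w)b^0=a^0\xi\,\Upsilon(b^0)w,\qquad(\xi w)^*=\Upsilon(\xi^*)w,\qquad\Upsilon(\xi w)=-\Upsilon(\xi)w,
$$
together with $w\,dW=-dW\,w$ after $\beta$. Cancelling $w$ on the right gives a linear equation for $\xi$, with $\xi(\beta)=\sigma$, in which $e$ does not occur. The unitary $w$ also cancels in the inner products defining $\kappa$. ∎

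**Theorem 3.2.** Assume (M), in case (A) or (B). Let $\bar u$ be singular along $V$ and satisfy (2.3). The latter holds in particular if $\bar u$ is optimal.

**(i)** If $h,k\in V$ are orthonormal and $\Omega_t(h,k)$ exists on a measurable set $\Theta$, then
$$
\int_\Theta|\Omega_t(h,k)|\,dt\le\mathcal C\limsup_{n\to\infty}\frac{\mathcal E_n}{n}. \tag{3.7}
$$
Thus $\mathcal E_n=o(n)$ forces the Goh condition at almost every time at which the Goh form exists.

**(ii)** If $\sup_n\mathcal E_n<\infty$, then $q$ is represented by a trace class operator on $L^2(t_0,T;V)$. For almost every $t$, the form $\mathbb K_t$ exists and is symmetric and nonnegative. Hence the Goh and Jacobson conditions hold.

*Proof.* By (M), $q$ is bounded on $L^2(t_0,T;V)$. By (2.3), it is represented by a nonnegative operator $K$.

**Step 1.** Let $\tau_n$ be the trace of $q$ on the functions that are constant on each interval of $\mathcal D_n$. For a dyadic interval $I$, define $e_I,f_I,f_I'$ to vanish off $I$ and to take the following values on its four quarters:
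$$
e_I=\frac{(1,1,1,1)}{|I|^{1/2}},\qquad f_I=\frac{(-1,-1,1,1)}{|I|^{1/2}},\qquad f_I'=\frac{(-1,1,1,-1)}{|I|^{1/2}}.
$$
Summing over $I\in\mathcal D_n$ and over the basis of $V$, we have
$$
\tau_n=\sum q(e_Ih),\qquad\tau_{n+1}=\sum\{q(e_Ih)+q(f_Ih)\}.
$$
Lemma 3.1 gives $|\tau_{n+1}-2\tau_n|\le\mathcal C(1+\mathcal E_n)$. Singularity and dominated convergence give $2^{-n}\tau_n\to0$. Telescoping the sequence $2^{-n}\tau_n$, we obtain
$$
\tau_n\le\mathcal C\sum_{l\ge0}2^{-l}(1+\mathcal E_{n+l}). \tag{3.8}
$$

**Step 2.** We apply the classical commutator variation on many scales at once. The form
$$
\Gamma(f,f')=q(hf,kf')-q(kf,hf')
$$
is antisymmetric. Let $\Gamma_{ij}$ be its value on the indicators of the $i$th and $j$th quarters of $I$. Expansion gives
$$
\Gamma(f_I,f_I')=\frac2{|I|}(\Gamma_{21}+\Gamma_{32}+\Gamma_{43}-\Gamma_{41}).
$$
Hence $|I|^{-1}\Gamma(f_I,f_I')\to\frac14\Omega_t(h,k)$ as $I\ni t$ shrinks, for $t\in\Theta$. By Fatou's lemma,
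$$
\liminf_{l\to\infty}\sum_{I\in\mathcal D_l}|\Gamma(f_I,f_I')|\ge\frac14\int_\Theta|\Omega_t(h,k)|\,dt.
$$

Nonnegativity of $q$ implies
$$
2|\Gamma(f,f')|\le q(hf)+q(kf)+q(hf')+q(kf').
$$
The function $f_I$ is a Haar function, and $f_I'$ is a combination of the two Haar functions of the next level inside $I$. So the functions $f_I,f_I'$, for $I\in\mathcal D_l$ and $l=0,2,\dots,2n-2$, are orthonormal and constant on the intervals of $\mathcal D_{2n}$. The sum of $|\Gamma(f_I,f_I')|$ over these $n$ levels is therefore at most $\tau_{2n}/2$. It follows that
$$
\frac14\int_\Theta|\Omega_t(h,k)|\,dt\le\liminf_{n\to\infty}\frac{\tau_{2n}}{2n}.
$$
Together with (3.8), this proves (i).

**Step 3.** If $\mathcal E_n$ is bounded, (3.8) gives $\operatorname{tr}K=\lim\tau_n<\infty$. We recover the diagonal of $K$ by averaging, as in [5]. Let $K=\sum_j\mu_j\,\psi_j\otimes\psi_j$ be the spectral decomposition, and put
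$$
\Phi(t)h=\big(\sqrt{\mu_j}\,(\psi_j(t),h)\big)_j.
$$
Then $\Phi(\cdot)h\in L^2(t_0,T;\ell^2)$ and
$$
q(h\chi_{J'},k\chi_J)=\Big(\int_{J'}\Phi h\,dt,\int_J\Phi k\,dt\Big)_{\ell^2}.
$$
At every Lebesgue point of $\Phi$ we obtain $\mathbb K_t(h,k)=(\Phi(t)h,\Phi(t)k)_{\ell^2}$. This proves (ii). ∎

### 3.2. Sharpness

Let $\mathcal H=V=\mathbb C\cong\mathbb R^2$, and let $U$ be the closed unit disc. For $\theta\in\mathbb R$ and an even self-adjoint $a\in\mathscr C_T$, consider
$$
\begin{gathered}
dx=u\,dt+u\,dW,\qquad x(t_0)=0,\\
\mathcal J(u)=\|[a,x(T)]\|_2^2+\theta\int_{t_0}^T\operatorname{Im}\big(\overline{m(x(t))}\,u(t)\big)\,dt.
\end{gathered}\tag{3.9}
$$
All admissible states satisfy $\|x(t)\|_2^2\le2$. Multiplying $L$ and $g$ by a smooth cutoff in $\|x\|_2^2$, equal to one on $[0,3]$, ensures (H1)–(H4) without changing the problem.

Extend controls by zero outside $[t_0,T]$. Then
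$$
\mathcal J(u)=\|[a,\Psi(u)]\|_2^2+\theta\operatorname{Ar}(u),\qquad
\operatorname{Ar}(u)=\operatorname{Im}\iint_{s<t}\overline{u(s)}\,u(t)\,ds\,dt.
$$
For $j\ge1$ and $t\in[t_0,T]$, put
$$
\omega_j=(2j-1)\pi,\qquad\phi_j(t)=e^{i\omega_j(t-t_0)}=\frac{c_j(t)+is_j(t)}{\sqrt2},
$$
with $c_j,s_j$ real. The functions $\phi_j,\bar\phi_j$ form an orthonormal basis of $L^2(t_0,T)$. The form $\operatorname{Ar}$ is represented by the operator $u\mapsto\frac1{2i}(\int_s^Tu-\int_{t_0}^su)$, which has eigenvalue $1/\omega_j$ on $\phi_j$ and $-1/\omega_j$ on $\bar\phi_j$. Thus
$$
\operatorname{Ar}(u)=\sum_{j\ge1}\frac{|\langle\phi_j,u\rangle|^2-|\langle\bar\phi_j,u\rangle|^2}{\omega_j}. \tag{3.10}
$$
Set $Z_j=i\Psi(c_j)\Psi(s_j)$ and $Z_S=\prod_{j\in S}Z_j$ for finite $S\subset\mathbb N$. The $Z_j$ are commuting self-adjoint unitaries, distributed under $m$ as independent symmetric signs.

**Lemma 3.3.** For (3.9) and $\bar u=0$, assumption (M) holds in case (A), and
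$$
\mathcal E_n\le\mathcal C\langle a,\min(N,2^n)a\rangle,\qquad\Omega_t(i,1)=2\theta\quad\text{for all }t\in(t_0,T). \tag{3.11}
$$
Suppose in addition that $a=\sum_Sa_SZ_S$ with even $a_S\in L^2(\mathscr C_{t_0})$, and put $\iota_j=\sum_{S\ni j}\|a_S\|_2^2$. Then
$$
\mathcal J(u)=\sum_{j\ge1}\Big\{\Big(4\iota_j+\frac\theta{\omega_j}\Big)|\langle\phi_j,u\rangle|^2+\Big(4\iota_j-\frac\theta{\omega_j}\Big)|\langle\bar\phi_j,u\rangle|^2\Big\}. \tag{3.12}
$$
In this case $\bar u=0$ is singular, and it is optimal exactly when $4\omega_j\iota_j\ge|\theta|$ for all $j$.

*Proof.* Here $y=Y=0$ and $q=2\mathcal J$. The only nonscalar coefficients in (M) occur in
$$
g_{xx}z=2(a^2z-2aza+za^2).
$$
Moreover,
$$
\|a^2-\mathbb E_I(a^2)\|_2\le\|a^2-(\mathbb E_Ia)^2\|_2\le2\|a\|_\infty\|a-\mathbb E_Ia\|_2.
$$
The bound on $\mathcal E_n$ now follows from (2.5).

The commutators $[a,\Psi(\chi_J)]$ are skew-adjoint, so their inner products are real. Their contribution to $q(h\chi_{J'},k\chi_J)$ is therefore symmetric in $h,k$. The area term contributes $\theta\varepsilon^2\operatorname{Im}(\bar kh)$, which gives $\Omega_t(i,1)=2\theta$.

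Let $u_j$ be the component of $u$ in the plane spanned by $c_j,s_j$. Then
$$
[a,\Psi(u)]=2\sum_j\sum_{S\ni j}a_SZ_S\Psi(u_j).
$$
The term indexed by $(j,S)$ has one particle in plane $j$, two in each other plane of $S$, and none in the remaining planes. These terms are orthogonal, so $\|[a,\Psi(u)]\|_2^2=4\sum_j\iota_j\|u_j\|^2$. With (3.10), this proves (3.12).

Since $\iota_j\to0$, the form $q$ is compact. As $|I|^{-1/2}\chi_I\to0$ weakly when $|I|\to0$, the control is singular. The optimality criterion follows from (3.12), because $\phi_j$ and $\bar\phi_j$ are admissible. ∎

The identification of squared commutators with the operator size $N$ is standard; see [12]. Combined with the Pauli principle, it gives an exact counterpart of (3.7).

**Theorem 3.4.** Let $a\in\mathscr C_T$ be even and self-adjoint. If $\bar u=0$ is optimal for (3.9), then
$$
\langle a,\min(N,2n)a\rangle\ge\frac{|\theta|}{2\pi}\sum_{j=1}^n\frac1{2j-1}\qquad\text{for every }n\ge1. \tag{3.13}
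$$
If $t_0>0$, then for every $\theta\ne0$ there is such an $a$ for which $\bar u=0$ is optimal and singular, and equality holds for all $n$.

*Proof.* **Step 1.** For even $a$ one has $[\Psi(u),a]=2A(\bar u)a$ in Fock space, as is seen on even Clifford monomials. Since $a=a^*$, the norm of this commutator is unchanged when $u$ is conjugated. Testing optimality with $\phi_j$ and $\bar\phi_j$ gives
$$
\|A(\phi_j)a\|_2^2=\|A(\bar\phi_j)a\|_2^2\ge\frac{|\theta|}{4\omega_j}.
$$
The number operator of the $2n$ modes $\phi_j,\bar\phi_j$, $j\le n$, commutes with $N$. It is at most $N$ and, by the Pauli principle, at most $2n$. Summing over these modes proves (3.13).

**Step 2.** We adapt Coleman's realization of one-particle density matrices by mixtures of Slater determinants [6]. Let $(\iota_j)$ be any positive nonincreasing sequence tending to zero. For $t_0>0$, the even part of $\mathscr C_{t_0}$ contains infinitely many commuting independent signs, hence a diffuse abelian algebra. Choose in it orthogonal projections $\mathsf p_k$ with $m(\mathsf p_k)=(\iota_k-\iota_{k+1})/\iota_1$, and set
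$$
a=\sqrt{\iota_1}\sum_{k\ge1}\mathsf p_kZ_1\cdots Z_k. \tag{3.14}
$$
This element is even and self-adjoint, and $a^2=\iota_1$. The numbers associated with it in Lemma 3.3 are the given $\iota_j$. Also
$$
\langle a,\min(N,2n)a\rangle=2\sum_k(\iota_k-\iota_{k+1})\min(k,n)=2\sum_{j\le n}\iota_j. \tag{3.15}
$$
Take $\iota_j=|\theta|/(4\omega_j)$ and apply Lemma 3.3. ∎

The *fermionic Lévy area* is the self-adjoint element
$$
X=i\int_{t_0}^T(W(t)-W(t_0))\,dW(t).
$$

**Theorem 3.5.** Both thresholds of Theorem 3.2 are sharp in case (A).

**(i)** Let $a=\operatorname{sign}X$ in (3.9). There is $\theta_0>0$ such that, for $0<|\theta|\le\theta_0$, the control $\bar u=0$ is globally optimal and singular, $\mathcal E_n=O(n)$, and the Goh condition fails at every $t\in(t_0,T)$.

**(ii)** Let $t_0>0$, and let $\rho_n\to\infty$ be any positive sequence. There is a problem (3.9) for which $\bar u=0$ is globally optimal and singular, $\mathcal E_n=O(\rho_n)$, and $\mathbb K_t(1,1)$ exists at no time.

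*Proof.* **Step 1.** We diagonalize $X$. The element $-iX$ belongs to the two-particle space. For orthonormal real $f,f'$, its coefficient on $\Psi(f)\Psi(f')$ is
$$
\iint_{s<t}\{f(s)f'(t)-f'(s)f(t)\}\,ds\,dt=\operatorname{Ar}(f+if').
$$
By (3.10), this equals $2/\omega_j$ for $(c_j,s_j)$ and vanishes for basis functions in different planes. Hence
$$
X=\sum_j\lambda_jZ_j,\qquad\lambda_j=2/\omega_j.
$$
This is a variant of the random harmonic series [13]. We write $\mathbb P$ for the law of the signs.

**Step 2.** We estimate the numbers $\iota_j$ for $a=\operatorname{sign}X$. Let $\Lambda\subset\mathbb N$ contain all odd indices with at most one exception. Since $|\cos s|\le e^{-s^2/2}$ for $|s|\le1$,
$$
\prod_{j\in\Lambda}|\cos\lambda_js|\le\exp\Big(-\frac{s^2}2\sum_{j\in\Lambda,\ \lambda_j|s|\le1}\lambda_j^2\Big)\le\mathcal Ce^{-c|s|},
$$
uniformly in $\Lambda$. Thus $X$ and $X_j=X-\lambda_jZ_j$ have bounded continuous densities $\gamma$ and $\gamma_j$. Fourier inversion and dominated convergence give $\gamma_j\to\gamma$ uniformly.

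These densities are strictly positive. Split each sum into its odd and even indices. The odd part has a continuous density by the same bound, so it suffices to show that the even part has support $\mathbb R$. Its coefficients tend to zero and have divergent sum. Suitable signs therefore make its partial sums converge to any prescribed number. Each finite sign pattern has positive probability, and the variance of the independent remainder tends to zero. Chebyshev's inequality proves the assertion about the support.

Now $\iota_j$ is the probability that changing $Z_j$ changes $\operatorname{sign}X$. Therefore
$$
\iota_j=\mathbb P(|X_j|<\lambda_j)>0,\qquad\iota_j/\lambda_j\to2\gamma(0)>0.
$$
It follows that $\iota_j\le\mathcal C/j$ and $\theta_0:=\inf_j4\omega_j\iota_j>0$. Lemma 3.3 gives optimality, singularity and the failure of the Goh condition.

**Step 3.** We bound $\mathcal E_n$. The coefficients $a_S$ are now real scalars. For an integer $\nu\ge2$,
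$$
\sum_Sa_S^2\min(|S|,\nu)\le\sum_{j\le\nu^3}\iota_j+\nu\sum_{S\not\subset\{1,\dots,\nu^3\}}a_S^2.
$$
Put $R=\sum_{j>\nu^3}\lambda_jZ_j$, so that $\|R\|_2^2\le\mathcal C\nu^{-3}$. The last sum is the squared distance from $a$ to the functions of $Z_1,\dots,Z_{\nu^3}$. It is at most
$$
\begin{aligned}
\|a-\operatorname{sign}(X-R)\|_2^2&\le4\,\mathbb P(|X|\le|R|)\\
&\le4\,\mathbb P(|X|\le1/\nu)+4\nu^2\|R\|_2^2\le\mathcal C/\nu.
\end{aligned}
$$
Since $NZ_S=2|S|Z_S$, we obtain $\langle a,\min(N,2\nu)a\rangle\le\mathcal C\log\nu$. By (3.11), $\mathcal E_n=O(n)$. This proves (i).

**Step 4.** For (ii), choose positive integers $n_1<n_2<\cdots$ with $\rho_n\ge k$ for $n\ge n_k$. Put
$$
\iota_j=\sum_{k:\ 2^{n_k}\ge j}2^{-n_k}.
$$
This sequence is positive, nonincreasing and tends to zero. Moreover, $\sum_j\iota_j=\infty$ and
$$
\sum_{j\le2^n}\iota_j=\sum_k\min(1,2^{n-n_k})\le\rho_n+1.
$$
Take $\theta=0$ and $a$ as in (3.14). By Lemma 3.3 and (3.15), $\bar u=0$ is optimal and singular, and $\mathcal E_n=O(\rho_n)$.

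For every interval $J\subset[t_0,T]$ of length $\varepsilon$, formula (3.12) gives
$$
\psi(\varepsilon):=\frac{q(\chi_J)}\varepsilon=16\varepsilon\sum_j\iota_j\Big(\frac{\sin(\omega_j\varepsilon/2)}{\omega_j\varepsilon/2}\Big)^2.
$$
As $\varepsilon\to0$, singularity gives $\psi(\varepsilon)\to0$, while Fatou's lemma gives $\psi(\varepsilon)/\varepsilon\to\infty$. For adjacent $J,J'$ we have
$$
q(\chi_{J'},\chi_J)=\varepsilon\{\psi(2\varepsilon)-\psi(\varepsilon)\}.
$$
If $\mathbb K_t(1,1)$ existed at some $t$, then $\psi(2\varepsilon)-\psi(\varepsilon)=O(\varepsilon)$. Telescoping would give $\psi(\varepsilon)=O(\varepsilon)$, a contradiction. ∎

**Remark 3.6.** Any Lipschitz smoothing of the sign destroys the optimality in Theorem 3.5(i). If $a=\varphi(X)$ with $\varphi$ real, bounded and Lipschitz, then $\iota_j\le\operatorname{Lip}(\varphi)^2\lambda_j^2$. By Lemma 3.3, $\bar u=0$ is then optimal only for $\theta=0$.

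**Remark 3.7.** Theorem 3.2 fails for a classical Brownian motion $B$ with the same deterministic controls. Put $\xi_j=\int c_j\,dB$, $\xi_j'=\int s_j\,dB$, and
$$
\Xi=\sum_j\frac{\xi_j^2+\xi_j'^2-2}{\omega_j},\qquad b=\operatorname{Im}\frac{e^{i\Xi}}{\mathbf Ee^{i\Xi}}.
$$
The denominator has modulus $\prod_j(1+4\omega_j^{-2})^{-1/2}>0$. So $b$ is bounded and has Malliavin derivatives of all orders in every $L^r$, $r<\infty$. In particular, its total influence is bounded. Gaussian integration gives
$$
\mathbf E(b\xi_j^2)=\mathbf E(b\xi_j'^2)=\operatorname{Im}(1-2i/\omega_j)^{-1}\ge1/\omega_j,
$$
and the mixed moments vanish by symmetry. By (3.10), the cost
$$
\mathbf E\Big(b\,\Big|\int u\,dB\Big|^2\Big)+\operatorname{Ar}(u)
$$
is a nonnegative compact quadratic form. The zero control is thus optimal and singular, yet $\Omega_t(i,1)=2$ at every time.

**Remark 3.8.** The sharpness statements concern case (A). We do not claim that the exponent $6$ in case (B) is optimal, and we do not treat one-sided directions at the boundary of $U$.

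## References

[1] A. A. Agrachev, Spectrum of the second variation, arXiv:1807.10527.

[2] C. Barnett, R. F. Streater, I. F. Wilde, The Itô–Clifford integral, *J. Funct. Anal.* 48 (1982), 172–212.

[3] D. J. Bell, D. H. Jacobson, *Singular Optimal Control Problems*, Academic Press, 1975.

[4] J. F. Bonnans, F. J. Silva, First and second order necessary conditions for stochastic optimal control problems, *Appl. Math. Optim.* 65 (2012), 403–439.

[5] C. Brislawn, Kernels of trace class operators, *Proc. Amer. Math. Soc.* 104 (1988), 1181–1190.

[6] A. J. Coleman, Structure of fermion density matrices, *Rev. Mod. Phys.* 35 (1963), 668–686.

[7] H. Frankowska, H. Zhang, X. Zhang, First and second order necessary conditions for stochastic optimal controls, *J. Differential Equations* 262 (2017), 3689–3736.

[8] B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, *SIAM J. Control* 4 (1966), 716–731.

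[9] Q. Lü, H. Zhang, X. Zhang, Second order necessary conditions for optimal control problems of stochastic evolution equations, *SIAM J. Control Optim.* 59 (2021), 2924–2954.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] G. Pisier, Q. Xu, Non-commutative martingale inequalities, *Comm. Math. Phys.* 189 (1997), 667–698.

[12] D. A. Roberts, D. Stanford, A. Streicher, Operator growth in the SYK model, *J. High Energy Phys.* 06 (2018), 122.

[13] B. Schmuland, Random harmonic series, *Amer. Math. Monthly* 110 (2003), 407–416.

[14] P. Wang, S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.

[15] P. Wang, S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.

[16] P. Wang, S. Wang, Second order necessary conditions for quantum stochastic optimal control problems, arXiv preprint, March 2026.

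[17] H. Zhang, X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint, *SIAM J. Control Optim.* 53 (2015), 2267–2296.
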